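\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{examples}[theorem]{Examples}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator\supp{supp}

\begin{document}

\title{Lifting Equivariant Kernels to Filters with a Scalar Cut-Off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
  A theorem of Fluhr writes equivariant orbitwise integral transforms
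  as group cross-correlations,
  even when the action is not transitive
  and the stabilizers are not compact.
  Its proof splits the kernel into local pieces,
  lifts each piece to a filter,
  and reassembles these filters.
  We give a shorter proof that leaves the kernel whole:
  we pull it back to the group
  and multiply it by a single real-valued cut-off function.
  The existence of a cut-off is a strictly weaker hypothesis
  than the original one,
  and on homogeneous spaces it is also necessary.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Since the work of \citet{CW},
cross-correlation with a \emph{filter} $\omega$ on a group $G$
has been a standard model for a $G$-equivariant layer of a neural network.
Another model is the integral transform
with an equivariant \emph{kernel} $\kappa$ on the space acted upon.
The two models were related by \citet{KT} for compact groups,
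and by \citet{CGW} and \citet{Aronsson} for homogeneous vector bundles.
\citet{Fluhr} observed that the bi-equivariant filters of \citet{CGW}
can give divergent integrals when stabilizers are not compact,
and replaced bi-equivariance by equivariance under conjugation.
The main result of that paper
lifts equivariant kernels to such filters,
first for small receptive fields and then for arbitrary ones
\citep[Theorems 4.7 and 4.15]{Fluhr}.
Its proof, which is the only one we know of,
establishes a local lifting theorem,
applies it to a family of localized kernels,
and then verifies support, equivariance, and the integral identity
again for the sum of the resulting filters.

In the present paper we reduce the theorem
to a statement about one real-valued function.
The pullback of $\kappa$ to the group is already equivariant.
Its only defect is that it counts each point of an orbit
once for every element of the stabilizer,
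and this is corrected by any invariant \emph{cut-off}
with integral $1$ over each coset (Lemma~\ref{lem:lift}).
Fluhr's hypotheses provide a cut-off (Lemma~\ref{lem:cutoff}),
by an argument in which no kernel, section, or vector bundle appears.
So we need no localized kernels or filters and no local lifting theorem,
and we integrate over $G$ just once.
Both of Fluhr's theorems are special cases of Theorem~\ref{thm:main},
with the very same filters.
The proof also covers the continuity of these filters,
which the original leaves implicit.

Cut-offs are a conjugation-invariant, parametrized form
of the classical Bruhat functions of a closed subgroup,
and multiplying by a Bruhat function is the classical way
to lift functions from $G/H$ to $G$;
see \citep{Bruhat} and \citep[Chapter 8]{RS}.
We borrow this idea but not the classical existence theorem,
which gives no invariance under conjugation.
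The expression $\delta(\theta^{-1}h, b)$ in our cut-off
is taken from \citet[Section 4.4]{Fluhr}.

We fix the setting in Section~\ref{sec:setting}
and give the entire proof in Section~\ref{sec:lifting}.
Section~\ref{sec:other} is a supplement.
It shows that cut-offs exist in cases the original hypotheses exclude,
and that on homogeneous spaces
they account for every kernel that can be lifted at all.

\section{Filters and Kernels}
\label{sec:setting}

We work in the setting of \citet{Fluhr}.
Thus a Hausdorff topological group $G$ with neutral element $e$
acts continuously on a Hausdorff space $B$,
with orbits $G.b$ and stabilizers $G_b$,
and $E$ and $F$ are $G$-equivariant real vector bundles
of finite rank over $B$.
We give ${X \coloneqq \{(c,b) \in B \times B \mid c \in G.b\}}$
the subspace topology.
The group acts on itself by conjugation
and on $X$ and ${G \times B}$ diagonally,
so that ${g.(h,b) = (ghg^{-1}, g.b)}$.
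The words \emph{invariant} and \emph{equivariant} refer to these actions.
For instance, the continuous map
\[
  \pi \colon G \times B \rightarrow X, \, (h,b) \mapsto (h.b, b)
\]
is equivariant.

\begin{definition}[Filters and Kernels]
  A \emph{filter} is a family of linear maps
  ${\omega(h,b) \colon E_b \rightarrow F_b}$,
  continuous in ${(h,b) \in G \times B}$,
  such that each $\omega(-,b)$ has compact support in $G$ and
  \begin{equation}
    \label{eq:omega}
    \omega\big(ghg^{-1}, g.b\big)(g.v) = g.\omega(h,b)(v)
    \qquad (g \in G,\ v \in E_b).
  \end{equation}
  A \emph{kernel} is a family of linear maps
  ${\kappa(c,b) \colon E_c \rightarrow F_b}$,
  continuous in ${(c,b) \in X}$,
  such that each $\kappa(-,b)$ has compact support in $G.b$ and
  \begin{equation}
    \label{eq:kappa}
    \kappa(g.c, g.b)(g.v) = g.\kappa(c,b)(v)
    \qquad (g \in G,\ v \in E_c).
  \end{equation}
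\end{definition}

For each ${b \in B}$ we are given locally finite Borel measures
$\mu_b$ on $G$, $\bar{\mu}_b$ on $G.b$, and $\nu_b$ on $G_b$.
As in \citep[Section 4.2]{Fluhr},
we assume that $\nu_b$ is left-invariant and that Weil's formula
\begin{equation}
  \label{eq:weil}
  \int_G u(h) \, d\mu_b(h)
  =
  \int_{G.b} \int_{G_b} u(kh) \, d\nu_b(h) \, d\bar{\mu}_b(k.b)
\end{equation}
holds for every compactly supported continuous ${u \colon G \rightarrow \R}$;
the inner integral depends on $k$ only through $k.b$.
Taking components, the formula also holds for $u$ with values in $F_b$.
Fluhr further assumes that the three families of measures are equivariant
and that $\mu_b$ is continuous in $b$.
Section~\ref{sec:lifting} uses neither assumption.

For a continuous section ${f \in \Gamma(E)}$
let ${\tilde{f}(h,b) \coloneqq h^{-1}.f(h.b) \in E_b}$
be its \emph{Mackey section}.
The \emph{cross-correlation} with a filter $\omega$
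and the \emph{orbitwise integral transform} with a kernel $\kappa$
are given by
\begin{align}
  \label{eq:xcorr}
  \big(\omega \star \tilde{f}\big)(g,b)
  &\coloneqq
    \int_G \omega(h,b)\big(\tilde{f}(gh,b)\big) \, d\mu_b(h),
  \\
  \label{eq:transform}
  T_{\kappa}(f)(b)
  &\coloneqq
    \int_{G.b} \kappa(c,b)(f(c)) \, d\bar{\mu}_b(c).
\end{align}

\begin{definition}[Lifts]
  A filter $\omega$ \emph{lifts} a kernel $\kappa$ if
  ${\big(\omega \star \tilde{f}\big)(e,b) = T_{\kappa}(f)(b)}$
  for all ${f \in \Gamma(E)}$ and ${b \in B}$.
\end{definition}

\section{Lifting Kernels with a Cut-Off}
\label{sec:lifting}

The idea can be seen in the example of \citep[Section 4.1]{Fluhr},
where ${G = \R \times \Z}$ acts on ${B = \R}$ by ${(t,n).b = t+n+b}$.
A scalar kernel has the form ${\kappa(c,b) = \kappa_0(c-b)}$,
and its pullback ${(t,n) \mapsto \kappa_0(t+n)}$
carries a full copy of $\kappa_0$ on each line ${\R \times \{n\}}$.
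To obtain a lift we keep just one copy,
by multiplying with the indicator function of ${\R \times \{0\}}$.
We now describe such multipliers in general.

\subsection{From Cut-Offs to Filters}

Let ${R \subseteq X}$ be closed and invariant,
and write ${R^b \coloneqq \{c \in G.b \mid (c,b) \in R\}}$.

\begin{definition}[Cut-Offs]
  \label{def:cutoff}
  A \emph{cut-off over} $R$ is an invariant continuous function
  ${\beta \colon \pi^{-1}(R) \rightarrow [0,\infty)}$
  with the following properties for each ${b \in B}$.
  \begin{enumerate}[(a)]
  \item
    If ${k \in G}$ and ${k.b \in R^b}$,
    then ${\int_{G_b} \beta(kh,b) \, d\nu_b(h) = 1}$.
  \item
    If ${K \subseteq R^b}$ is compact,
    then ${\{h \in G \mid h.b \in K,\ \beta(h,b) \neq 0\}}$
    is relatively compact in $G$.
  \end{enumerate}
  In formulas we read $\beta$ as $0$ outside of $\pi^{-1}(R)$.
\end{definition}

We will twice use \emph{extension by zero}:
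if a function or section is continuous on a closed subset $C$ of a space $Y$
and vanishes outside of a set ${O \subseteq C}$ that is open in $Y$,
then its extension by zero is continuous,
being so on each of the closed sets $C$ and ${Y \setminus O}$.

\begin{lemma}
  \label{lem:lift}
  If $\kappa$ is a kernel with ${\supp \kappa \subseteq R}$
  and $\beta$ is a cut-off over $R$, then
  \begin{equation}
    \label{eq:lift}
    \omega(h,b)(v) \coloneqq \beta(h,b) \, \kappa(h.b,b)(h.v)
  \end{equation}
  defines a filter that lifts $\kappa$.
\end{lemma}

\begin{proof}
  The map $\omega$ is continuous on $\pi^{-1}(R)$
  and vanishes outside of the open set $\pi^{-1}\{\kappa \neq 0\}$,
  so it is continuous.
  Property (b) with ${K = \supp \kappa(-,b)}$
  shows that $\omega(-,b)$ has compact support.
  As $\beta$ is invariant, we have
  \[
    \omega\big(ghg^{-1}, g.b\big)(g.v)
    = \beta(h,b) \, \kappa(gh.b, g.b)(gh.v)
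    \stackrel{\eqref{eq:kappa}}{=} g.\omega(h,b)(v).
  \]
  So $\omega$ is a filter.
  Finally, since ${h.\tilde{f}(h,b) = f(h.b)}$
  and $\kappa$ vanishes outside of $R$,
  \begin{align*}
    \big(\omega \star \tilde{f}\big)(e,b)
    &\stackrel{\eqref{eq:lift}}{=}
      \int_G \beta(h,b) \, \kappa(h.b,b)(f(h.b)) \, d\mu_b(h)
    \\
    &\stackrel{\eqref{eq:weil}}{=}
      \int_{G.b}
      \bigg(\int_{G_b} \beta(kh,b) \, d\nu_b(h)\bigg)
      \kappa(k.b,b)(f(k.b)) \, d\bar{\mu}_b(k.b)
    \\
    &\stackrel{\text{(a)}}{=}
      T_{\kappa}(f)(b).
      \qedhere
  \end{align*}
\end{proof}

\subsection{Existence of Cut-Offs}

The following assumption contains
the hypotheses of both of Fluhr's theorems as special cases.

\begin{assumption}
  \label{ass:data}
  We are given
  \begin{itemize}
  \item
    an invariant continuous function
    ${\delta \colon \{(h,b) \in G \times B \mid h \in G_b\}
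      \rightarrow [0,\infty)}$
    such that each $\delta(-,b)$ has compact support
    and $\nu_b$-integral $1$,
  \item
    a locally finite partition of unity $\{\varphi_i\}_{i \in I}$ on $R$
    by invariant continuous functions,
    with supports ${R_i \coloneqq \supp \varphi_i}$,
  \item
    and equivariant continuous maps ${\theta_i \colon R_i \rightarrow G}$
    with ${\theta_i(c,b).b = c}$.
  \end{itemize}
\end{assumption}

For ${(h,b) \in \pi^{-1}(R_i)}$
the element ${\theta_i(h.b,b)^{-1}h}$ fixes $b$.
So on $\pi^{-1}(R)$ we may set
\begin{equation}
  \label{eq:beta}
  \beta(h,b) \coloneqq
  \sum_{i \in I}
  \varphi_i(h.b,b) \, \delta\big(\theta_i(h.b,b)^{-1}h, b\big),
\end{equation}
where the $i$-th term is $0$ outside of $\pi^{-1}(R_i)$.

\begin{lemma}
  \label{lem:cutoff}
  The function \eqref{eq:beta} is a cut-off over $R$.
\end{lemma}

\begin{proof}
  The $i$-th term is continuous on $\pi^{-1}(R_i)$
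  and vanishes outside of $\pi^{-1}\{\varphi_i > 0\}$,
  so it is continuous on $\pi^{-1}(R)$.
  The sum is locally finite, so $\beta$ is continuous.
  Replacing $(h,b)$ by $g.(h,b)$
  conjugates both $h$ and $\theta_i(h.b,b)$ by $g$,
  so $\beta$ inherits invariance from $\varphi_i$ and $\delta$.

  For (a), let ${c = k.b \in R^b}$,
  and let $i$ range over the finitely many indices with ${(c,b) \in R_i}$.
  As ${\theta_i(c,b)^{-1}k \in G_b}$ and $\nu_b$ is left-invariant,
  \[
    \int_{G_b} \beta(kh,b) \, d\nu_b(h)
    = \sum_i \varphi_i(c,b) \int_{G_b} \delta(h,b) \, d\nu_b(h)
    = 1.
  \]
  For (b), the set in question is contained in the union of compact sets
  \[
    \bigcup_{i \in I}
    \theta_i\big((K \times \{b\}) \cap R_i\big) \cdot \supp \delta(-,b).
  \]
  Only finitely many of these are non-empty,
  because the compact set ${K \times \{b\}}$
  is covered by finitely many open sets
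  that each meet finitely many $R_i$.
\end{proof}

\begin{theorem}[Lifting Theorem]
  \label{thm:main}
  Let ${R \subseteq X}$ be closed and invariant
  and suppose Assumption~\ref{ass:data} holds.
  Then for every kernel $\kappa$ with ${\supp \kappa \subseteq R}$
  the equations \eqref{eq:lift} and \eqref{eq:beta}
  define a filter $\omega$, and
  \[
    \big(\omega \star \tilde{f}\big)(e,b) = T_{\kappa}(f)(b)
  \]
  for all ${f \in \Gamma(E)}$ and ${b \in B}$.
\end{theorem}

\begin{proof}
  Apply Lemma~\ref{lem:lift} to the cut-off of Lemma~\ref{lem:cutoff}.
\end{proof}

\begin{remark}
  When the partition of unity consists of the constant function $1$,
  this is \citep[Theorem 4.7]{Fluhr}
  together with Lemmas 4.5 and 4.6 there.
  When ${R = X}$,
  it is \citep[Theorem 4.15]{Fluhr}
  together with Lemmas 4.13 and 4.14 there.
  In both cases,
  substituting \eqref{eq:beta} into \eqref{eq:lift}
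  gives the filter named in the original statement.
\end{remark}

\section{Other Cut-Offs}
\label{sec:other}

Lemma~\ref{lem:lift} also applies where Assumption~\ref{ass:data} fails.
Consider ${G = \mathrm{SO}(3)}$ acting on ${B = S^2}$,
with the invariant probability measures.
The quarter turn about $b$ fixes the pair $(-b,b)$.
By equivariance, a rotation $\theta_i(-b,b)$
would have to commute with this quarter turn,
so it would fix $b$ instead of sending it to $-b$.
Hence Assumption~\ref{ass:data} cannot be met for ${R = X}$,
and Fluhr's theorems do not cover the constant scalar kernel $1$.
Yet ${\beta = 1}$ is a cut-off over $X$, so every kernel lifts.
The resulting filters are the bi-equivariant ones of \citet{CGW}.

\subsection{Cut-Offs on Homogeneous Spaces}

For the rest of this section let $G$ be locally compact
and let ${B = G/H}$ for a closed subgroup $H$,
with basepoint ${o = eH}$.
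We assume that $\nu_o$ is a left Haar measure,
that conjugation by $g$ carries $\nu_o$ to $\nu_{g.o}$,
and that $\bar{\mu}_o$ is positive on non-empty open sets.
We call a subset of $G$ \emph{admissible}
if it is open, relatively compact, and invariant under conjugation by $H$.
Products and inverses of admissible sets are admissible.
The passage between invariant sets and invariant functions used below
is familiar from the study of central functions \citep{Mosak}.

\begin{proposition}
  \label{prop:criterion}
  For a kernel $\kappa$ and ${K \coloneqq \supp \kappa(-,o)}$
  the following are equivalent.
  \begin{enumerate}[(i)]
  \item Some filter lifts $\kappa$.
  \item We have ${K \subseteq V.o}$ for some admissible set $V$.
  \item There is a cut-off over $\supp \kappa$.
  \end{enumerate}
\end{proposition}

\begin{proof}
  All three statements hold for ${\kappa = 0}$,
  so we assume ${K \neq \emptyset}$.
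  Lemma~\ref{lem:lift} shows that (iii) implies (i).

  Suppose $\omega$ lifts $\kappa$.
  By \eqref{eq:omega} the set
  ${W \coloneqq \{h \in G \mid \omega(h,o) \neq 0\}}$ is admissible.
  Assume ${\kappa(c,o) \neq 0}$ for some $c$
  outside of the compact set $\overline{W}.o$.
  Multiplying a local section near $c$ by a bump function,
  we find ${f \in \Gamma(E)}$ vanishing on $\overline{W}.o$
  and a linear form $\alpha$ on $F_o$ such that
  ${c' \mapsto \alpha(\kappa(c',o)(f(c')))}$
  is non-negative, and positive at $c$.
  Then ${T_{\kappa}(f)(o) \neq 0}$
  while ${\big(\omega \star \tilde{f}\big)(e,o) = 0}$,
  a contradiction.
  So ${K \subseteq \overline{W}.o}$.
  As $W^{-1}W$ is a neighborhood of $e$,
  we have ${\overline{W} \subseteq WW^{-1}W}$,
  which gives (ii).

  Now suppose (ii) holds and let $\lambda$ be a left Haar measure on $G$.
  Conjugation by an element of $H$ rescales $\lambda$ and preserves $V$,
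  so it preserves $\lambda$.
  Thus ${\psi(h) \coloneqq \lambda(hV \cap VV)}$
  is invariant under conjugation by $H$.
  It is positive on $V$, it vanishes outside of $VVV^{-1}$,
  and it is continuous because translation is continuous in $L^1(G)$.
  The coset integral
  \[
    m(k.o) \coloneqq \int_H \psi(kh) \, d\nu_o(h)
  \]
  of a compactly supported continuous function
  is continuous on $G/H$ \citep[Section 2.6]{Folland}.
  Here $m$ is positive on $K$,
  and it is $H$-invariant
  because conjugation by $H$ preserves $\psi$ and $\nu_o$.

  The maps ${(g,c) \mapsto g.(c,o)}$ onto ${X = B \times B}$
  and ${(g,h) \mapsto g.(h,o)}$ onto ${G \times B}$
  are continuous and open, since ${G \rightarrow G/H}$ is.
  By \eqref{eq:kappa}, the preimage of $\supp \kappa$
  under the first map is therefore ${G \times K}$.
  Using the second map, we see that
  \[
    \beta(g.(h,o)) \coloneqq \psi(h) / m(h.o)
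    \qquad (g, h \in G,\ h.o \in K)
  \]
  is a well-defined invariant continuous function
  on $\pi^{-1}(\supp \kappa)$.
  It satisfies (a) and (b) at ${b = o}$ by construction,
  and at ${b = g.o}$ by conjugating with $g$.
  This gives (iii).
\end{proof}

\begin{corollary}
  If $G/H$ is connected and there is a non-zero filter,
  then every kernel has a lift.
\end{corollary}

\begin{proof}
  A non-zero filter provides a non-empty admissible set $W$ as above.
  Let ${V \coloneqq W^{-1}W}$.
  The subgroup $\bigcup_{n \geq 1} V^n$ is open,
  so its orbits in $G/H$ are open, and hence it acts transitively.
  Thus every compact subset of $G/H$
  lies in one of the increasing open sets $V^n.o$,
  and Proposition~\ref{prop:criterion} applies.
\end{proof}

\begin{examples}
  Proposition~\ref{prop:criterion} shows
  that neither the maps $\theta_i$ nor the function $\delta$
  can simply be dropped from Theorem~\ref{thm:main}.
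  We use trivial line bundles.
  \begin{enumerate}[(i)]
  \item
    Let ${G = \Z \rtimes \{\pm 1\}}$ and ${H = \Z}$, with counting measures.
    The indicator function of $e$ serves as $\delta$.
    Each element outside of $H$ has infinitely many $H$-conjugates,
    so all admissible sets lie in $H$.
    Hence the kernel that exchanges the two points of $B$ has no lift.
  \item
    Let ${G = H = \mathrm{SL}_2(\R)}$,
    with ${\mu_o = \nu_o}$ a Haar measure and $\bar{\mu}_o$ the unit mass.
    Then $B$ is a point and we may take ${\theta = e}$.
    Each non-central element has an unbounded conjugacy class,
    so only the empty set is admissible.
    Hence ${\kappa = 1}$ has no lift.
  \end{enumerate}
\end{examples}

\appendix

\section{From Filters Back to Kernels}

For completeness we recall the opposite direction
\citep[Lemma 4.2 and Theorem 4.3]{Fluhr}.
The argument is Fluhr's;
averages over the stabilizer play a similar role in \citep{NCWP}.
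Assume that conjugation by $g$ carries $\nu_b$ to $\nu_{g.b}$
for all ${g \in G}$ and ${b \in B}$.
Given a filter $\omega$, set
\[
  \kappa(k.b,b)(v) \coloneqq
  \int_{G_b} \omega(kh,b)\big((kh)^{-1}.v\big) \, d\nu_b(h).
\]
This is well-defined by the left-invariance of $\nu_b$,
and $\kappa(-,b)$ vanishes outside of the compact set
$(\supp \omega(-,b)).b$.
As $gkg^{-1}$ sends $g.b$ to $gk.b$, we have
\begin{align*}
  \kappa(gk.b, g.b)(g.v)
  &=
    \int_{G_b}
    \omega\big(gkhg^{-1}, g.b\big)\big(g(kh)^{-1}.v\big) \, d\nu_b(h)
  \\
  &\stackrel{\eqref{eq:omega}}{=}
    g.\kappa(k.b,b)(v),
\end{align*}
which is \eqref{eq:kappa}.
Applying \eqref{eq:weil} to ${u(h) = \omega(h,b)\big(\tilde{f}(h,b)\big)}$
gives ${\big(\omega \star \tilde{f}\big)(e,b) = T_{\kappa}(f)(b)}$.
We make no claim about the joint continuity of this $\kappa$.

\section{Continuity of the Output}

Theorem~\ref{thm:main} is a pointwise identity,
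as are the two theorems it contains.
In \citep[Corollary 4.8]{Fluhr}
it is further inferred that $T_{\kappa}(f)$ is continuous.
We omit this corollary because it needs an additional hypothesis:
supports are assumed compact only for one $b$ at a time,
and this lets mass escape to infinity.

To see this, let ${G = \R}$ act on ${B = \R^2}$ by ${t.(x,y) = (x+t,y)}$.
We use trivial line bundles,
Lebesgue measure on $G$ and on the orbits,
and the unit mass on the trivial stabilizers.
Assumption~\ref{ass:data} holds with ${R = X}$, ${\delta = 1}$,
and the single map ${\theta((x+t,y),(x,y)) = t}$.
For a compactly supported continuous ${\chi \colon \R \rightarrow \R}$
with integral $1$,
\[
  \kappa((x+t,y),(x,y)) \coloneqq |y| \, \chi(yt)
\]
is a kernel.
However, $T_{\kappa}(1)(x,y)$ equals $1$ for ${y \neq 0}$
and $0$ for ${y = 0}$.

\end{document}
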